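\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\centering}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{HIDDEN LEVERAGE: REGULAR FIRST-ORDER ARCH MODELS ARE ASYMPTOTICALLY EQUIVALENT TO IT\^{O} MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

An ARCH model need not be statistically equivalent to the diffusion to which it converges weakly. We find a diffusion to which it is equivalent. Split the news impact function into its projection on the scale score of the innovations and a remainder. In Le Cam's sense, the remainder acts as leverage, even if the model is symmetric. Given this split, the innovation law only sets the effective sampling frequency. When the remainders span several dimensions, the diffusion has additional observed Brownian factors. The equivalence is global over a compact parameter set, with a finite-dimensional identifiable news impact parameter and a nonparametric volatility drift. It holds for smooth first-order recursions under Nelson's scaling, with a positive score loading, no price drift, a known initial variance, a known innovation density and moment conditions. For example, the symmetric Gaussian multiplicative GARCH model of Wang's nonequivalence theorem is equivalent to a stochastic volatility model with leverage correlation $-\sqrt{1-4/\pi^2}$. For Gaussian innovations and an unknown drift level, a model is equivalent to its own weak limit exactly when its news impact function is quadratic.

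\medskip
\noindent\textbf{MOS subject classification:} 62B15, 62M10, 62M20

\section{INTRODUCTION}

Volatility is commonly modelled in one of two ways. In models of ARCH type, such as GARCH (Bollerslev, 1986), the variance is a function of past returns and the likelihood is explicit. In stochastic volatility models, the variance has its own noise and the likelihood is an integral over a hidden path. Nelson (1990) and Duan (1997) showed that models of the first kind converge weakly to models of the second kind as the time step shrinks. Wang (2002) asked whether they also become the same statistical experiment. For the multiplicative GARCH model he found that they do not, unless volatility is deterministic. Brown, Wang and Zhao (2003) restored equivalence by keeping only a sparse subset of the observations. Buchmann and M\"uller (2012) found limit experiments for GARCH under a different scaling, which leads to jump processes. These results leave open what an ARCH model \emph{is} equivalent to under Nelson's scaling.

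Another way to connect the two classes is to embed the recursion in an It\^o process, as in the GARCH-It\^o model of Kim and Wang (2016). Yuan et al.\ (2021) added the linear term of Sentana's (1995) GQARCH model in order to describe volatility asymmetry. They then tried the resulting GQARCH-It\^o model on data from stochastic volatility models with leverage. We show that this asymmetric term is also the missing ingredient in Wang's comparison.

The reason is as follows. The shock to an ARCH variance is a function of the current innovation. Only its component along the scale score can be confused with a change in the variance itself. The orthogonal component can be accumulated from the data without knowing the variance precisely. It is therefore effectively observed, just as the Brownian motion of the price is observed in a model with leverage.

We obtain three results under Assumption 1 below. First, a first-order ARCH model with $n$ returns is asymptotically equivalent to a diffusion sampled $\lfloor 2In\rfloor$ times, whose leverage is this orthogonal component. Here $I$ is the Fisher information of one innovation for the log variance. Second, for Gaussian innovations and an unknown drift level, equivalence to the weak limit characterizes Sentana's quadratic news impact function. For symmetric models in which only the volatility of volatility is unknown, we also compute the limiting distance to the weak limit. Third, the GQARCH-It\^o model, observed at the ends of its shrinking periods, belongs to the same equivalence class as its diffusion limit.

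Several ingredients have predecessors. Nelson and Foster (1994) showed that ARCH filters track a diffusion with error of order $n^{-1/4}$, and that the best such filter combines a score term with a linear term. We use their filter, and add the higher-order corrections needed to approximate the whole law of the data. Score-driven recursions are due to Creal, Koopman and Lucas (2013) and Harvey (2013). Their weak limits and tracking errors are studied by Buccheri et al.\ (2021) and Livieri and Palmari (2026). Hoffmann (2002) found the rate $n^{-1/4}$ for parameters of a hidden volatility. Limit experiments at this rate were obtained by Gloter and Jacod (2001) and Rei\ss\ (2011) for Gaussian signals in noise, and a recent preprint (arXiv:2612.36936) treats local asymptotic normality for hidden fractional models. Passing from local to global equivalence through a preliminary estimator is Le Cam's (1986) method.

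Section 2 defines the models. Section 3 states the theorems, Section 4 applies them to standard specifications, and Section 5 concludes. All proofs are in the Appendix.

\section{ARCH AND IT\^{O} MODELS}

\subsection{ARCH model in discrete time}

Let $\ve,\ve_1,\ve_2,\dots$ be i.i.d.\ with a known density $f$. The information for the log variance and the normalized scale score are
\[
I=\frac14E\Big[\Big(1+\frac{\ve f'(\ve)}{f(\ve)}\Big)^2\Big],\qquad
\psi_0(x)=-\frac{1}{2\sqrt I}\Big(1+\frac{xf'(x)}{f(x)}\Big).
\]
For the standard normal density, $I=1/2$ and $\psi_0(x)=(x^2-1)/\sqrt2$. Fix $\psi=(\psi_1,\dots,\psi_d)^\top$, $d\ge1$, such that $1,\psi_0,\psi_1,\dots,\psi_d$ are orthonormal in $L^2(f)$. The parameter is $\theta=(\vt,b)\in\Theta$, where $\vt\in\R^q$ and $b$ is a drift function.

\begin{definition}
In the ARCH experiment $\cA_n$ we observe the returns $n^{-1/2}y_k$, $k=1,\dots,n$, where $m_0=u_0$ is known and
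\begin{align}
y_k&=\exp(m_{k-1}/2)\,\ve_k,\nonumber\\
m_k&=m_{k-1}+n^{-1/2}g_\vt(m_{k-1},\ve_k)+n^{-1}R_n(\theta,m_{k-1},\ve_k),\label{arch}\\
g_\vt(u,x)&=\eta_\vt(u)\psi_0(x)+\lambda_\vt(u)^\top\psi(x).\label{split}
\end{align}
\end{definition}

We call $g$ the news impact function. Any centred family that spans a finite-dimensional subspace of $L^2(f)$ can be written as (\ref{split}). The term $R_n$ has asymptotic mean $b(u)$; the simplest choice is $R_n=b(u)$. If the recursion leaves its domain of definition, it may be continued arbitrarily.

\subsection{Leverage diffusion and weak limit}

\begin{definition}
Let $B=(B^1,\dots,B^d)$ and $W$ be independent standard Brownian motions, and let
\begin{equation}\label{sv}
dX_t=\exp(U_t/2)\,dB^1_t,\qquad
dU_t=b(U_t)\,dt+\lambda_\vt(U_t)^\top dB_t+\eta_\vt(U_t)\,dW_t,
\end{equation}
with $X_0=0$ and $U_0=u_0$. In the experiment $\cD_N$ we observe $(X,B^2,\dots,B^d)$ at the times $k/N$, $k=1,\dots,N$.
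\end{definition}

For $d=1$ only the price is observed, and (\ref{sv}) is the usual stochastic volatility model with leverage correlation $\lambda/\sqrt{\lambda^2+\eta^2}$.

In general (\ref{sv}) is not the weak limit of (\ref{arch}). For standard normal innovations, Nelson's weak limit is (\ref{sv}) with $d=1$ and with $(\lambda,\eta)$ replaced by
\begin{equation}\label{weak}
\bar\lambda(u)=E[\ve\, g(u,\ve)],\qquad \bar\eta=(\eta^2+|\lambda|^2-\bar\lambda^2)^{1/2}.
\end{equation}
We write $\cW_n$ for the experiment that observes the price of this limit at the times $k/n$.

\subsection{GQARCH-It\^o model}

Take the model of Yuan et al.\ (2021) with zero price drift, period $1/n$ and Nelson's scaling. Thus $dX_t=\sigma_t\,dB_t$, $\sigma_0^2=\exp(u_0)$ and, for $s=(k-1)/n<t\le k/n$,
\begin{equation}\label{gq}
\sigma_t^2=\sigma_s^2+(t-s)\{\omega-(\varrho+\xi\sqrt n)\sigma_s^2\}+\xi\sqrt n\,(X_t-X_s)^2+\alpha(X_t-X_s).
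\end{equation}
In the experiment $\cG_n$ we observe $X_{k/n}$, $k=1,\dots,n$.

\section{ASYMPTOTIC EQUIVALENCE}

\subsection{Notation and assumptions}

Put $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|$, the infimum being over Markov kernels. Le Cam's distance $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies. If it tends to zero, every procedure in one experiment has a counterpart in the other with asymptotically the same risk, uniformly in $\theta$ and in losses bounded by one.

Write $TF(x)=xF'(x)$. A family of functions is \emph{dominated} if $\sup_F\sup_{|s|\le1}|F(\exp(s)\ve)|$ has moments of all orders. We give $C^\infty(\R)$ the topology of locally uniform convergence of all derivatives.

\begin{assumption}
(a) $\Theta$ is a compact subset of $O\times C^\infty(\R)$, where $O\subset\R^q$ is open. The functions $\eta$ and $\lambda$ are smooth on $O\times\R$, and $\eta>0$. For every $\theta\in\Theta$, the process $U$ does not explode.

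(b) On $\R\setminus\{0\}$, $f$ is positive and $f,\psi$ are smooth. Moreover $I<\infty$, and the functions $\log|x|$ and $T^j\psi_i$, $0\le i\le d$, $0\le j\le2$, are dominated.

(c) For $u$ in any compact set, $\theta\in\Theta$ and $n$ large, the family $R_n(\theta,u,\cdot)$ is dominated. On $\Theta\times\R\times(\R\setminus\{0\})$, $R_n$ converges locally uniformly to a continuous $R$ with $ER(\theta,u,\ve)=b(u)$.

(d) For every neighbourhood $V$ of $u_0$ there is $c>0$ such that, for all $\theta,\theta'\in\Theta$,
\[
\sup_{u\in V}\|g_\vt(u,\cdot)-g_{\vt'}(u,\cdot)\|_{L^2(f)}\ge c|\vt-\vt'|.
\]
\end{assumption}

The condition $\eta>0$ says that the variance rises, on average, after evidence that it was too low. Part (b) allows singularities at zero such as $|x|$, $\log x^2$ and $x^21\{x<0\}$. Part (d) is an identifiability condition. No stationarity is assumed.

\subsection{Main results}

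\begin{theorem}
Under Assumption 1, $\Delta(\cA_n,\cD_{\lfloor2In\rfloor})\to0$ as $n\to\infty$.
\end{theorem}

The experiment $\cD_N$ involves neither $\psi$ nor $f$. Hence any two models that satisfy Assumption 1 with the same $u_0,\eta,\lambda,\Theta$ and the same value of $nI$ are asymptotically equivalent to each other. The proof also identifies their common local limit (Proposition 2). The drift is seen through Brownian noise of size $\eta$, and the information for $\vt$ is $\sqrt{nI}\,J$, where
\begin{equation}\label{J}
J=\int_0^1\frac{\Sigma(U_t)}{2\eta(U_t)}\,dt,\qquad
\Sigma(u)=E[\dot g(u,\ve)\dot g(u,\ve)^\top],\qquad \dot g=\partial_\vt g .
\end{equation}
The next theorem compares a model with its own weak limit.

\begin{theorem}
Let Assumption 1 hold with standard normal innovations.

(a) If $g_\vt(u,\cdot)$ is a quadratic polynomial for all $\vt$ and $u$, then $\Delta(\cA_n,\cW_n)\to0$.

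(b) Suppose that $g_\vt(u,\cdot)$ is not quadratic for some $(\vt,u)$, and that $\Theta$ contains $(\vt,b_0)$ and $(\vt,b_1)$ with $b_0(u)\ne b_1(u)$. Then $\liminf_n\Delta(\cA_n,\cW_n)>0$.

(c) Let $b$ be known and $g_\vt(u,x)=\vt G(x)$, where $G$ is even, $EG(\ve)^2=1$, and $\vt$ ranges over a nondegenerate compact interval in $(0,\infty)$. With $r=\mathrm{corr}(G(\ve),\ve^2)$,
\[
\lim_{n\to\infty}\Delta(\cA_n,\cW_n)=\|N(0,1)-N(0,r)\|.
\]
\end{theorem}

\begin{theorem}
Let $(\omega,\varrho,\xi,\alpha)$ range over a compact set on which $\xi>0$ and $2\omega>\alpha^2$. Then $\Delta(\cG_n,\cD_n)\to0$, where $\cD_n$ observes $X$ in the model
\[
dX_t=\sqrt{V_t}\,dB_t,\qquad dV_t=(\omega-\varrho V_t)\,dt+\alpha\sqrt{V_t}\,dB_t+\sqrt2\,\xi V_t\,dW_t,\qquad V_0=\exp(u_0).
\]
\end{theorem}

Thus, at this sampling frequency, the GQARCH-It\^o model with its single Brownian motion carries the same information as a model with two.

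\section{EXAMPLES}

Many recursions are written for a power $S_k=\exp(pm_k/2)$, $p>0$, in the form
\[
S_k=S_{k-1}\Big\{1+\frac p2\big(n^{-1/2}g+n^{-1}\tilde b(m_{k-1})\big)\Big\}.
\]
If $g$ is bounded below in $x$, locally uniformly in $(\vt,u)$, taking logarithms gives Assumption 1(c) with $R=\tilde b-pg^2/4$. Table 1 lists the decomposition (\ref{split}) for standard models, including GJR (Glosten, Jagannathan and Runkle, 1993) and EGARCH (Nelson, 1991). The Gaussian entries follow from $E[(\ve^2-1)F(\ve)]=E[TF(\ve)]$.

\begin{table}[ht]
\centering
\caption{Equivalent diffusions. Here $c,\xi>0$, and $a>0$ for GJR. Innovations are standard normal except in the last row.}
\medskip
\begin{tabular}{lcccc}
\hline\hline
Model & $g$ before centring & $\eta$ & $\lambda$ & $2I$\\
\hline
GQARCH & $\xi x^2+\alpha\exp(-u/2)x$ & $\sqrt2\,\xi$ & $\alpha\exp(-u/2)$ & 1\\
Multiplicative & $c\log x^2$ & $\sqrt2\,c$ & $-c\sqrt{\pi^2/2-2}$ & 1\\
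Absolute value & $c|x|$ & $c/\sqrt\pi$ & $-c\sqrt{1-3/\pi}$ & 1\\
GJR & $ax^2+cx^21\{x<0\}$ & $\sqrt2(a+c/2)$ & $-\sqrt3\,c/2$ & 1\\
EGARCH & $ax+c|x|$ & $c/\sqrt\pi$ & $(a,\,c\sqrt{1-3/\pi})$ & 1\\
Score-driven, $t_\nu$ & $c\psi_0(x)$ & $c$ & $0$ & $\nu/(\nu+3)$\\
\hline\hline
\end{tabular}
\end{table}

The overall sign of $\lambda$ is a convention, since $\psi$ may be replaced by $-\psi$. The multiplicative model is symmetric, and its weak limit has no leverage. By Theorem 1 it is equivalent to the diffusion with the same volatility process and leverage correlation $-\sqrt{1-4/\pi^2}\approx-0.771$. In the setting of Theorem 2(c) it has $r=2/\pi$, and its distance to the weak limit tends to about $0.109$. The absolute value model has hidden correlation $-\sqrt{(\pi-3)/(\pi-2)}\approx-0.352$. For GJR, the leverage coefficient of the equivalent diffusion is $\sqrt{3\pi/8}$ times that of the weak limit.

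\section{CONCLUSION}

Weak convergence assigns to leverage the part of the news impact function that is correlated with the return. Statistical equivalence assigns to it everything that is uncorrelated with the scale score. For Gaussian innovations the two rules agree exactly for quadratic news impact functions, and their disagreement accounts for the nonequivalence of the other models considered here.

Our proof shows that the required kernels exist, but it does not give them in closed form. We have not treated price drift, microstructure noise, an unknown initial variance, an unknown innovation density or recursions of higher order. Assumption 1(b) also excludes news impact functions with only finitely many moments, such as $x^2$ under Student innovations.

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.

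Brown, L. D., Wang, Y. and Zhao, L. H. (2003). On the statistical equivalence at suitable frequencies of GARCH and stochastic volatility models with the corresponding diffusion model. \emph{Statist. Sinica} 13, 993--1013.

Buccheri, G., Corsi, F., Flandoli, F. and Livieri, G. (2021). The continuous-time limit of score-driven volatility models. \emph{J. Econometrics} 221, 655--675.

Buchmann, B. and M\"uller, G. (2012). Limit experiments of GARCH. \emph{Bernoulli} 18, 64--99.

Creal, D., Koopman, S. J. and Lucas, A. (2013). Generalized autoregressive score models with applications. \emph{J. Appl. Econometrics} 28, 777--795.

Duan, J.-C. (1997). Augmented GARCH$(p,q)$ process and its diffusion limit. \emph{J. Econometrics} 79, 97--127.

Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

Glosten, L. R., Jagannathan, R. and Runkle, D. E. (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{J. Finance} 48, 1779--1801.

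Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

Harvey, A. C. (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Process. Appl.} 97, 147--170.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{J. Econometrics} 194, 220--230.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Livieri, G. and Palmari, G. (2026). Proper-score observation-driven filters: tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828.

\emph{Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise} (2026). arXiv:2612.36936.

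Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{J. Econometrics} 45, 7--38.

Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1--41.

Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 772--802.

Sentana, E. (1995). Quadratic ARCH models. \emph{Rev. Econom. Stud.} 62, 639--661.

Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Ann. Statist.} 30, 754--783.

Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1--39.

Yuan, H., Zhou, Y., Xu, L., Sun, Y. and Cui, X. (2021). A new volatility model: GQARCH-It\^o model. arXiv:2101.05644.
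\par}

\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

In A2 we replace the It\^o models, in total variation, by recursions with explicit likelihoods. In A3 we show that these recursions and the ARCH models have the same local limits. In A4 we pass from local to global equivalence.

\subsection*{A1. Preliminaries}

Put $h=n^{-1/4}$, and let $E_{k-1}$ denote conditional expectation given the past. Uniform statements are proved along arbitrary sequences of parameters, which may be taken convergent.

\emph{Cut-off.} Let $\chi$ be smooth, equal to the identity on $[-K,K]$, and constant near $\pm\infty$. Replace $u$ by $\chi(u)$ in $\eta,\lambda,b,R_n$. Each law changes by at most the probability that the modified log variance leaves $(-K,K)$. For the diffusion this is $P_\theta(\sup_t|U_t|\ge K)$. It is upper semicontinuous in $\theta$ and decreases to zero as $K\to\infty$, hence uniformly by Dini's theorem. For the recursions the same bound holds in the limit, because the modified $m$ converges weakly to the modified $U$ (Proposition 2). We may therefore assume that $\eta,1/\eta,\lambda,b$ and all their derivatives are bounded, and that Assumption 1(c) holds uniformly in $u$. A function of $(\vt,u)$ is \emph{regular} if it and all its derivatives are bounded.

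Call an adapted array $(\zeta_k)_{k\le n}$ \emph{bounded} if there is a stopping time $\tau$ with $P(\tau\le n)\to0$ such that
\[
n^{-1}\sum_kE\big[|\zeta_k|^p1\{k\le\tau\}\big]=O(1)\quad\text{for every }p\ge1.
\]
Call it \emph{negligible} if these averages tend to zero. Both classes are closed under $E_{k-1}$ and under multiplication by bounded arrays. A bounded array satisfies $\max_k|\zeta_k|=o_P(n^\delta)$ for every $\delta>0$. Consequently, to prove boundedness we may stop when the array first exceeds a given power of $n$.

\begin{lemma}
Let $M_k$ be martingale differences and let $r_k$ be adapted.

(a) Let $\zeta_k=(1-h^2\gamma_{k-1})\zeta_{k-1}+hM_k+h^2r_k$, where $0<c\le\gamma_k\le C$ is adapted and $\|\zeta_0\|_{L_p}=O(\log n)$ for every $p$. If $M$ and $r$ are bounded, so is $\zeta$. If they are negligible, so is $\zeta$.

(b) Let $\zeta_k-\zeta_{k-1}=hM_k+h^2r_k$ with $\zeta,M,r$ bounded. Let $m_k-m_{k-1}=h^2M'_k+h^3r'_k$ with bounded martingale differences $M'$ and bounded $r'$. If $F,F',F''$ are bounded functions, then
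\[
\max_{j\le n}\Big|n^{-1}\sum_{k\le j}F(m_{k-1})r_k\Big|=O_P(h).
\]
\end{lemma}

\begin{proof}
(a) For even $p$, expand $\zeta_k^p$ and use Young's inequality. The term linear in $M_k$ has conditional mean zero, so
\[
E_{k-1}\zeta_k^p\le(1-c'h^2)\zeta_{k-1}^p+Ch^2E_{k-1}(M_k^p+r_k^p).
\]
Multiply by the predictable indicator $1\{k\le\tau\}$, sum, and divide by $nh^2=h^{-2}$.

(b) The increments of $F(m_k)\zeta_k$ are $hM''_k+h^2F(m_{k-1})r_k+h^3r''_k$, with bounded martingale differences $M''$ and bounded $r''$. Sum and multiply by $h^2$. The boundary terms are $o_P(h)$. The other two terms are $O_P(h^3\sqrt n)$, by Doob's inequality, and $O_P(h^5n)$.
\end{proof}

In (b) we call $r$ the \emph{drift} of $\zeta$. Up to $h$ times a bounded array, the drift of a product $\zeta\tilde\zeta$ is $\zeta\tilde r+\tilde\zeta r+E_{k-1}(M_k\tilde M_k)$.

\subsection*{A2. The It\^o models as tilted GQARCH recursions}

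Here we write $n$ for $N$, and $y_k\in\R^d$ is $\sqrt n$ times the $k$th observed increment. Let $\phi$ be the standard normal density in any dimension, and $H_j$ the monic Hermite polynomials. For $e\in\R^d$, let $e^{[s]}$ be $e$ with its first coordinate $e^{(1)}$ multiplied by $\exp(s)$. Put
\[
H=H(e)=H_2(e^{(1)}),\qquad \xi=\eta/\sqrt2,\qquad\kappa=\sqrt{\xi/2},\qquad g(u,e)=\xi(u)H+\lambda(u)^\top e.
\]
Let $\ell=n^{\delta_0}$. The symbol $O^*(h^j)$ means $O(h^j\ell^C)$ with $C$ independent of $\delta_0$. We fix $\delta_0>0$ so small that every $O^*(h)$ below tends to zero.

In a \emph{tilted recursion}, $e_k=y_k^{[-m_{k-1}/2]}$, and $m$ follows (\ref{arch}) with this $g$ and with $e_k$ in place of $\ve_k$. The conditional density of $e_k$ is
\begin{equation}\label{q}
q_k(e)\propto\phi(e)\big[1+h^2s_k(e)1\{|e|\le\ell,\ |A|\le\ell\}\big],\qquad s_k(e)=a_kH+p(m,e).
\end{equation}
Here $m$, $A$ and all coefficients are evaluated at time $k-1$, and $p$ is a combination of Hermite polynomials of degrees three and four with regular coefficients. Either $A=0$ and $a_k=0$, or $a_k=\kappa(A_1+\kappa)$, where $A=(A_1,A_2,A_3)$ starts from zero and has next value
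\begin{equation}\label{A}
A_j^+=A_j+h\Gamma_j+h^2(\nu_j-j\xi A_j),\qquad
\Gamma_1=2\kappa A_2H,\quad\Gamma_2=S(m,e)+3\kappa A_3H,\quad\Gamma_3=0.
\end{equation}
The $\nu_j$ are regular, $\nu_1=-\kappa\xi$, and $S$ is a quadratic polynomial in $e$ with regular coefficients and $\int S\phi=0$. The normalizing constant in (\ref{q}), like those below, is $1+O(n^{-10})$.

\begin{proposition}
There are integers $k_0=k_0(n)\le h^{-2}\log n$ such that, uniformly in $\theta,\theta^\circ\in\Theta$ with $|\vt-\vt^\circ|\le h\log n$, the law of the data in $\cD_n$ under $\theta$ is within $o(1)$ in total variation of a law with the following properties.

(i) The law of $(y_1,\dots,y_{k_0})$ depends only on $\vt^\circ$. These observations and $\vt^\circ$ determine a value $m_{k_0}$ with $|m_{k_0}-u_0|\le h\log n$.

(ii) The later observations follow a tilted recursion with parameter $\theta$, started from $m_{k_0}$.

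\noindent The same holds for $\cG_n$ with $k_0=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: one period.} We use the following form of Watanabe's (1987) expansion. Let $\delta\mapsto F_\delta$ be smooth with values in the Malliavin space $\mathbb D^\infty$, with bounded Sobolev norms and bounded moments of the inverse Malliavin determinants. If $F_0$ is standard normal and $\dot F=\partial_\delta F_\delta|_{\delta=0}$, then for every $M$ the density $p_\delta$ of $F_\delta$ satisfies
\begin{equation}\label{wat}
|p_\delta(x)-\phi(x)(1+\delta c(x))|\le C_M\delta^2(1+|x|)^{-M},\qquad \phi c=-\mathrm{div}\big(\phi\,E[\dot F\mid F_0=\cdot\,]\big).
\end{equation}
Take $\delta=h^2$. Given $U_{(k-1)/n}=u$, define $F_\delta=(\ve,w)\in\R^{d+1}$ by
\begin{equation}\label{chain}
y_k=\ve^{[u/2]},\qquad U_{k/n}=u+h^2\{\lambda(u)^\top\ve+\eta(u)w\}+h^4b(u).
\end{equation}
We may modify $\exp\{(U-u)/2\}$ for $|U-u|>1$ at a cost $O(n^{-10})$. After rescaling time, $F_\delta$ is then an affine image of the solution of a smooth uniformly elliptic equation, so (\ref{wat}) applies uniformly. The components of $\dot F$ are double It\^o integrals. Hence $c=c_u$ is a combination of Hermite polynomials of degree three with regular coefficients.

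Let $\tilde p$ be proportional to $\phi(1+h^2c_u)$ on $\{|\ve|,|w|\le\log n\}$ and zero elsewhere. We have
\[
(\sqrt{p_\delta}-\sqrt{\tilde p})^2\le\min\{|p_\delta-\tilde p|,\ |p_\delta-\tilde p|^2/\tilde p\}.
\]
By (\ref{wat}) and dominated convergence, the squared Hellinger distance is $o(\delta^2)=o(1/n)$. We may thus replace the diffusion by the chain (\ref{chain}) with innovation density $\tilde p$. The first two moments of $\tilde p$ are standard up to $O(n^{-10})$.

For $\cG_n$, put $\lambda=\alpha\exp(-m/2)$ and $\tilde b=\omega\exp(-m)-\varrho$, both cut off. The residual $e_k$ is $Z_1$, where $Z_0=0$ and
\[
dZ_t=\{1+\delta(\xi(Z_t^2-t)+\lambda Z_t)+\delta^2t\tilde b\}^{1/2}dB_t .
\]
For small $\delta\ge0$ this equation is uniformly elliptic, and the space derivatives of its coefficient are bounded. Here $\dot F=\xi H_3(B_1)/6+\lambda H_2(B_1)/4$. The same argument gives (\ref{q}) with $a_k=0$ and $p=\xi H_4/6+\lambda H_3/4$. Also $m_k=m_{k-1}+\log(1+h^2g+h^4\tilde b)$, which has the form (\ref{arch}). This proves the last assertion.

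\emph{Step 2: a telescoping bound.} Consider observed variables $e_k$ and hidden variables $z_k$, with $z_0\sim\pi_0$ and transition densities $K_k(z;e,z^+)$. Let $q_k$ and $\pi_k$ be probability densities. We allow $K_k$, $q_k$ and $\pi_{k-1}$ to depend on $e_1,\dots,e_{k-1}$. Put $f_k(e,z^+)=\int\pi_{k-1}(z)K_k(z;e,z^+)dz$. Suppose that
\begin{equation}\label{tel}
\sum_{k\le j}\log\frac{f_k(e_k,z_k)}{q_k(e_k)\pi_k(z_k)}\le o_P(1).
\end{equation}
Then the law of $(e_1,\dots,e_j,z_j)$ is within $o(1)$ of $\pi_j(z_j)\prod q_k(e_k)$. To see this, multiply the latter by the backward kernels $\pi_{k-1}(z_{k-1})K_k/f_k$. This gives a sub-probability $\tilde P$ on paths, and the sum in (\ref{tel}) is $\log(dP/d\tilde P)$. For every event $C$, we have $P(C)-\tilde P(C)\le E(1-d\tilde P/dP)_+\to0$.

\emph{Step 3: one step of the filter.} Run the recursion for $m$, with $R_n=b$, on data from the chain (\ref{chain}). Define $z$ by $U=m+2h\kappa(m)z$. Then $e=\ve^{[h\kappa z]}$. Coefficients without an argument are evaluated at $m$, and $\gamma=\partial_u\log\kappa$. While all variables are $O(\ell)$,
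\begin{equation}\label{z}
z^+=\{1-h^2\gamma g(m,e)\}\Big[z+\frac h{2\kappa}\{\lambda(U)^\top\ve-\lambda^\top e+\eta(U)w\}-h\kappa H(e)\Big]+O^*(h^4).
\end{equation}
In particular, for a linear form $L$ with regular coefficients,
\begin{equation}\label{z2}
z^+=z+h\kappa(\sqrt2w-H)+h^2z\{L(e,w)-\gamma g\}+O^*(h^3).
\end{equation}
Given $z$, the term in the second braces of (\ref{z}) is centred, and $EH(e)=\exp(2h\kappa z)-1$, up to $O(n^{-10})$. Using $\xi=2\kappa^2$, we obtain
\begin{align*}
E[z^+-z\mid z]&=-h^2\xi z-h^3\kappa\xi\{z^2+2\gamma(z^2-1)\}+O^*(h^4),\\
E[(z^+-z)^2\mid z]&=2h^2\xi+h^3c_1z+O^*(h^4),\qquad
E[(z^+-z)^3\mid z]=h^3c_2+O^*(h^4),
\end{align*}
with regular $c_1,c_2$. Hence, for every polynomial $F$,
\begin{equation}\label{gen}
E[F(z^+)\mid z]=F+h^2\xi(F''-zF')+h^3\cL_3F+O^*(h^4),\qquad
\int\phi\,\cL_3F=\int\phi F\sum_{j=1}^3\nu_jH_j.
\end{equation}
The second identity follows from $\int\phi H_iF^{(j)}=\int\phi H_{i+j}F$ and defines the $\nu_j$. Taking $F(z)=z$ gives $\nu_1=-\kappa\xi$.

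For $|A|\le\ell$, let $\pi_A$ be proportional to $\phi(z)\{1+h\Pi(z)\}$ on $|z|\le\ell$, where $\Pi=\sum_{j=1}^3A_jH_j$. For other $A$ put $\pi_A=\phi$. If $z\sim\pi_A$ with $|A|\le\ell/2$, then on its support the density of $(e,z,w)$ is
\begin{equation}\label{joint}
\phi(e)\phi(z)\phi(w)\{1+h\Pi(z)\}\exp\{h\kappa zH-h^2\kappa^2z^2(H+1)\}\{1+h^2c_m(e,w)+O^*(h^3)\}.
\end{equation}
Take first $\Pi=0$. To order $h^2$, the variable $z$ given $e$ is normal with mean $h\kappa H$ and variance $1-2h^2\kappa^2(H+1)$. By (\ref{z2}), $z^+$ given $e$ is then normal with mean zero and variance $1+2h^2S$, to the same order. Since $H_2^2=H_4+4H_2+2$, the density of $e$ is $\phi\{1+h^2(\kappa^2H+p)\}$ to that order. Here
\[
S=L(e,0)-\gamma g-\kappa^2H,\qquad p=\tfrac12\kappa^2H_4(e^{(1)})+\int c_m(e,w)\phi(w)\,dw .
\]
For general $\Pi$, use $\Pi(z)=\Pi(z^+)+h\kappa(H-\sqrt2w)\Pi'(z^+)+O^*(h^2)$.

For fixed $(e,w)$, the exact map $z\mapsto z^+$ is smooth in $h$ and is within $O^*(h)$ of the identity in $C^1[-2\ell,2\ell]$. Change variables, expand in $h$ and integrate over $|w|\le\log n$. For $|e|,|z^+|\le\ell$, the density $f_k$ of Step 2 satisfies
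\begin{equation}\label{f}
\frac{f_k(e,z^+)}{\phi(e)\phi(z^+)}\le1+h\Pi+h^2\{\kappa^2H+p+SH_2+\kappa H\Pi'\}+h^3F_3+h^4F_4+O^*(h^5).
\end{equation}
The functions $\Pi,\Pi',H_2$ are evaluated at $z^+$, and $F_3,F_4$ are polynomials in $(e,z^+,A)$ with smooth bounded coefficients in $m$. The inequality comes only from dropping support restrictions. Equality holds for $|e|,|z^+|\le\frac12\log n$, a set that carries all but $O(n^{-10})$ of the mass. Integrating (\ref{gen}) against $\pi_A$ therefore gives
\[
\int F_3\,\phi(e)\,de=\sum_j(\nu_j-j\xi A_j)H_j(z^+).
\]
On the other hand, (\ref{q}) and (\ref{A}) give
\[
\frac{q_k(e)\pi_{A^+}(z^+)}{\phi(e)\phi(z^+)}=1+h\Pi+h^2\Big\{s_k+\sum_j\Gamma_jH_j\Big\}+h^3\Big\{s_k\Pi+\sum_j(\nu_j-j\xi A_j)H_j\Big\}+O^*(h^4).
\]
The terms of orders $h$ and $h^2$ are those of (\ref{f}), and $\int s_k\phi=0$. Thus, for polynomials $\rho_3,\rho_4$,
\begin{equation}\label{rho}
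\frac{f_k}{q_k\pi_{A^+}}\le1+h^3\rho_3+h^4\rho_4+O^*(h^5),\qquad\int\rho_3(e,z)\phi(e)\,de=0\ \text{ for all }z,
\end{equation}
with equality on the same central set.

\emph{Step 4: summation.} Suppose that the filter starts with $A=0$ and $z\sim\pi_0$. Stop when $|z|$ or $|A|$ first exceeds $\ell/2$. Lemma 1(a) applies in turn to $z$, $A_3$, $A_2$ and $A_1$, by (\ref{z}) and (\ref{A}). These arrays are therefore bounded, and stopping occurs with probability $o(1)$.

Put $\rho=h^3\rho_3+h^4\rho_4$. By (\ref{rho}) and Taylor expansion about $(e,z^+)=(\ve,z)$,
\[
E_{k-1}\rho(e_k,z_k)=h^4\Psi(m,z,A)+O^*(h^5),
\]
where $\Psi$ is a polynomial in $(z,A)$ that does not depend on $n$. The martingale part of $\sum\rho(e_k,z_k)$ has variance $nO^*(h^6)\to0$. To obtain (\ref{tel}), it remains to show that the time average of $\Psi$ tends to zero.

Both $f_k$ and $q_k\pi_{A^+}$ have mass one. Equality in (\ref{rho}) gives $\int\rho\,q_k\pi_{A^+}=O^*(h^5)$, and hence $\int\rho f_k=O^*(h^5)$. The last integral also equals $h^4\int\Psi\phi(z)dz+O^*(h^5)$. So $\int\Psi\phi(z)dz=0$ for all $(m,A)$. In other words, $\Psi$ is a combination of terms $H_i(z)A^\alpha$ with $i\ge1$, where $\alpha$ is a multi-index.

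Let $\beta_j=\int\Gamma_jH\phi$. To leading order, $E_{k-1}\Gamma_j=h\kappa z\beta_j$, and the increments of $z$ and $A_j$ have covariance $-h^2\kappa\beta_j$. Since $zH_i-H_i'=H_{i+1}$, the drift of $H_i(z)F(A)$ is, up to $O^*(h)$,
\[
\cL(H_iF)=H_i\Big\{-i\xi F+\sum_j(\nu_j-j\xi A_j)\partial_jF+\frac12\sum_{j,l}\Big(\int\Gamma_j\Gamma_l\phi\Big)\partial_j\partial_lF\Big\}+\kappa H_{i+1}\sum_j\beta_j\partial_jF .
\]
Give $A_j$ the weight $4-j$, so that $\Gamma_j$ has smaller weight than $A_j$. For each $M$, the span of the $H_iA^\alpha$ with $i\ge1$ and $i+\mathrm{weight}(A^\alpha)\le M$ is invariant under $\cL$. All off-diagonal terms lower the weight of $A^\alpha$. Thus $\cL$ is triangular on this space, with diagonal entries $-\xi(i+\sum_jj\alpha_j)$, and it is invertible. So $\Psi=\cL\Phi$ for a polynomial $\Phi$ with smooth bounded coefficients in $m$. Lemma 1(b), applied to each term of $\Phi$, gives $n^{-1}\sum\Psi\to0$ in probability. By Step 2, the data follow the tilted recursion up to $o(1)$, uniformly in the starting value of $m$.

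\emph{Step 5: the initial segment.} We first blur the starting point. Given the chain started at $u_0$, add $x(1-kh^2)_+$ to its $k$th state, where $|x|\le1$, and keep the observations. The new chain starts at $u_0+x$ and has the original transitions after $\lceil h^{-2}\rceil$ steps. Before then, its innovations in (\ref{chain}) are an affine image of $(\ve,w)$ that is within $O(|x|)$ of the identity. Each such step costs $O(x^2+h^4)$ in squared Hellinger distance. Moving the start by $x$ therefore changes the law of the data by at most $C(|x|/h+h)$. At a cost $C(a+h)$, we may take $U_0=u_0+2haz_0$ with $z_0\sim\pi_0$, where $a>0$ is small and fixed.

Let $\lambda_0,\eta_0$ be the coefficients at $(\vt^\circ,u_0)$. For $k\le k_0=\lfloor Kh^{-2}\rfloor$, with $K$ fixed, put $m_0=u_0$, $\kappa_0=a$ and
\[
m_k=m_{k-1}+h^2\{\lambda_0^\top e_k+2\kappa_{k-1}^2H(e_k)\},\qquad
\kappa_k^2=\kappa_{k-1}^2+h^2(\eta_0^2/4-2\kappa_{k-1}^4).
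\]
Define $z_k$ by $U_{k/n}=m_k+2h\kappa_kz_k$. Stop when $|z|$ or $|m-u_0|/h$ exceeds $\ell/2$. Until then the true coefficients differ from $\lambda_0,\eta_0$ by $O^*(h)$. In place of (\ref{z2}) we have
\[
z^+=\frac{\kappa}{\kappa^+}\Big\{z+h\Big(\frac{\eta_0w}{2\kappa}-\kappa H\Big)+h^2L_z(e,w)\Big\}+O^*(h^3),
\]
where $L_z$ is linear in $(e,w)$ and affine in $z$, with predictable coefficients of size $O^*(1)$. Lemma 1(a) applies to $z$, with rate $\kappa^2+\eta_0^2/(8\kappa^2)$. Summing its inequality over $k\le k_0$ gives $h^2\sum E|z_k|^p=O(1)$ up to stopping. Burkholder's inequality then bounds all moments of $\max_k|m_k-u_0|/h$. So stopping has probability $o(1)$.

Apply (\ref{joint}) with $\Pi=0$. Given $e$, and to order $h^2$, the mean of $z^+$ is $h^2$ times a linear form in $e$. By the choice of $\kappa^+$, its variance is $1-2h^2\kappa^2H$ plus $h^2$ times such a form. Hence
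\[
f_k\le\phi(e)\phi(z^+)\{1+h^2\rho_2+O^*(h^3)\},\qquad\int\rho_2(e,z)\phi(e)\,de=0,
\]
for a polynomial $\rho_2$ with coefficients $O^*(1)$. It follows that $E_{k-1}\rho_2(e_k,z_k)=O^*(h)$. With $q_k=\phi$ and $\pi_k=\pi_0$, the sum (\ref{tel}) over $k_0$ steps is thus at most $o_P(1)$.

Up to $o(1)$, therefore, $e_1,\dots,e_{k_0}$ are i.i.d.\ standard normal, and $U_{k_0/n}$ is conditionally $N(m_{k_0},4h^2\kappa_{k_0}^2)$. This gives (i), after truncating $m_{k_0}$ on an event of vanishing probability. As $n\to\infty$ and then $K\to\infty$, $\kappa_{k_0}$ tends to the stable point $(\eta_0^2/8)^{1/4}=\kappa_{\vt^\circ}(u_0)$, and so does $\kappa_\vt(m_{k_0})$. Step 4 then applies from time $k_0$, with an additional error that vanishes as $K\to\infty$. A diagonal choice of $a\to0$ and $K\to\infty$, both slow enough, finishes the proof.
\end{proof}

\subsection*{A3. Local likelihoods}

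We treat the ARCH model and the laws of Proposition 1 together, and write $e_k$ for the innovations. In the tilted case, $f=\phi$, $I=1/2$, $\psi_0=H/\sqrt2$, $\psi(e)=e$, and $T$ acts on the first coordinate. We restart the clock at $k_0=o(n)$. The initial segment does not enter the likelihood ratios.

Integration by parts in the variable $\log|x|$ gives
\begin{equation}\label{ibp}
\int(TF)f=2\sqrt I\int F\psi_0f
\end{equation}
whenever $F$ and $TF$ are dominated.

In the tilted case $q_k/\phi=1+O^*(h^2)$, so Lemma 1(a) shows in turn that $A_3,A_2,A_1$ are bounded. Conditional means of dominated functions therefore differ from their $f$-means by $h^2$ times a bounded array. The drift of $A_1$ is $-\xi(A_1+\kappa)$, up to a negligible array. By Lemma 1(b),
\begin{equation}\label{amean}
\max_j\Big|n^{-1}\sum_{k\le j}\xi(m_{k-1})a_k\Big|=o_P(1).
\end{equation}

\begin{proposition}
Let $\theta_n^\circ=(\vt_n^\circ,b_n^\circ)\to\theta^\circ=(\vt^\circ,b^\circ)$. Let $\theta_n=(\vt_n^\circ+(nI)^{-1/4}v_n,\,b_n)\in\Theta$ with $(v_n,b_n)\to(v,b)$. Under $\theta^\circ_n$, the process $m_{\lfloor nt\rfloor}$ converges weakly to the solution $U$ of (\ref{sv}) with parameter $\theta^\circ$. The log likelihood ratio of $\theta_n$ to $\theta_n^\circ$ is $\Lambda_n(v,b)+o_P(1)$, where $\Lambda_n$ depends on $(\theta_n)$ only through $(v,b)$. Jointly for finitely many $(v,b)$,
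\begin{equation}\label{lim}
\Lambda_n(v,b)\xrightarrow{d}\int_0^1\beta(U_t)\,dW_t-\frac12\int_0^1\beta(U_t)^2dt+v^\top J^{1/2}\mathcal N-\frac12v^\top Jv .
\end{equation}
Here $\beta=(b-b^\circ)/\eta$, $J$ is given by (\ref{J}), and $\mathcal N$ is standard normal and independent of $(B,W)$.
\end{proposition}

\begin{proof}
Let $m_k+h^2D_k$ be the recursion under $\theta_n$ computed from the same data. Its residual is $e_k^{[-h^2D_{k-1}/2]}$. Stop when $|D|>1/h$. With $D=D_{k-1}$, Taylor's formula gives
\begin{align*}
D_k-D_{k-1}={}&hI^{-1/4}v_n^\top\dot g+h^2\big\{D(\partial_ug-\tfrac12Tg)+\tfrac12I^{-1/2}v_n^\top\ddot g\,v_n+R_n^{\theta_n}-R_n^{\theta_n^\circ}\big\}\\
&+O\big(h^3(1+|D|)+h^4D^2\big)V(e_k),
\end{align*}
where each $R_n$ is evaluated along its own recursion and $V$ has all moments. The $f$-means of $\dot g,\ddot g,\partial_ug$ vanish. By (\ref{ibp}), that of $\frac12Tg$ is $\sqrt I\eta$. Put $\dot g^c_k=\dot g-E_{k-1}\dot g$. Then
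\[
D_k=(1-h^2\sqrt I\eta)D_{k-1}+hI^{-1/4}v^\top\dot g_k^c+h^2(b-b^\circ)(m_{k-1})+hM_k+h^2r_k,
\]
with bounded martingale differences $M$ and bounded $r$. By Lemma 1(a), $D$ is bounded. This and Assumption 1(c) show that $M$ and $r$ are in fact negligible. Define $Z_0=0$ and
\[
Z_k=(1-h^2\sqrt I\eta)Z_{k-1}+hI^{1/4}\dot g^c_k,\qquad Y_k=v^\top Z_k+\beta(m_k).
\]
The increments of $\beta(m_k)$ are $h^2$ times bounded martingale differences plus $h^4$ times a bounded array. So Lemma 1(a) shows that $\sqrt ID-Y$ is negligible.

The first two derivatives of the log density of a return with respect to $m$ are $\sqrt I\psi_0$ and $-\frac12\sqrt I\,T\psi_0$. The second has mean $-I$, and the third derivative is dominated. In the ARCH model the log likelihood ratio is therefore
\begin{equation}\label{ll}
h^2\sum\sqrt ID_{k-1}\psi_0(e_k)-\tfrac12h^4\sum ID_{k-1}^2+o_P(1).
\end{equation}
In the tilted case we must add the log ratio of the factors $1+h^2s_k$. Apply Lemma 1(a) for $j=3,2,1$ to the two versions of (\ref{A}). Both are bounded and their difference is negligible. So are the coefficients of $s_k^{\theta_n}-s_k$, where $s_k$ refers to $\theta_n^\circ$. The extra term is
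\[
h^2\sum(s_k^{\theta_n}-s_k)(e_k)-\tfrac12h^4\sum D_{k-1}Ts_k(e_k)+o_P(1).
\]
The first sum is $o_P(1)$, because its terms have negligible coefficients and $\phi$-mean zero. By (\ref{ibp}), the second term is $-h^4\sum D_{k-1}a_k+o_P(1)$. Since $E_{k-1}\sqrt I\psi_0(e_k)=h^2a_k+O(n^{-10})$, this exactly centres the first sum in (\ref{ll}). In both cases we may thus take
\[
\Lambda_n(v,b)=h^2\sum Y_{k-1}\psi_{0,k}^c-\tfrac12h^4\sum Y_{k-1}^2,\qquad\psi^c_{0,k}=\psi_0(e_k)-E_{k-1}\psi_0(e_k).
\]

Up to negligible arrays, the drifts of $Z$ and $ZZ^\top$ are $-\sqrt I\eta Z$ and $\sqrt I(\Sigma-2\eta ZZ^\top)$. By Lemma 1(b), uniformly in $j$ and for every $F$ allowed there,
\[
n^{-1}\sum_{k\le j}F(m_k)Z_k=o_P(1),\qquad n^{-1}\sum_{k\le j}\Big\{Z_kZ_k^\top-\frac{\Sigma}{2\eta}(m_k)\Big\}=o_P(1).
\]
The compensator of $m$ is $n^{-1}\sum b^\circ(m_k)+o_P(1)$. In the tilted case this uses (\ref{amean}) and $E_{k-1}g=2h^2\xi a_k+O(n^{-10})$.

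Consider $m$ together with the partial sums of $h^2\beta(m_{k-1})\psi^c_{0,k}$ and $h^2Z_{k-1}\psi_{0,k}^c$. Their jumps vanish uniformly in $L^2$ after stopping. By the preceding relations, their compensators and brackets are asymptotically those of
\[
U,\qquad\int\beta(U)\,dW,\qquad\int\{\Sigma/(2\eta)\}^{1/2}(U)\,dW',
\]
with $W'$ independent of $(B,W)$. This martingale problem is well posed. The diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1) gives joint weak convergence, and (\ref{lim}) follows.
\end{proof}

\subsection*{A4. Proofs of Theorems 1 and 3}

We need two more lemmas.

\begin{lemma}
In each of $\cA_n$, $\cD_n$ and $\cG_n$ there is an estimator with $\hat\vt-\vt=O_P(h)$, uniformly over $\Theta$.
\end{lemma}

\begin{proof}
By Proposition 1 with $\theta^\circ=\theta$, it suffices to work in the setting of A3. Let $\mu$ be the $f$-mean of $\log(e^{(1)})^2$, and put $L(e)=\log(e^{(1)})^2-\mu$. Starting from $\tilde m_0=u_0$, $P_0=0$ and $Q_0=0$, define the statistics
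\begin{align*}
l_k&=\log(y_k^{(1)})^2-\mu-\tilde m_{k-1},&\tilde m_k&=\tilde m_{k-1}+h^2l_k,\\
P_k&=(1-h^2)P_{k-1}+hl_k,&Q_k&=(1-h^2)Q_{k-1}+h\psi\big(y_k^{[-\tilde m_{k-1}/2]}\big).
\end{align*}
Put $\zeta=(\tilde m-m)/h$, so that $l_k=L(e_k)-h\zeta_{k-1}$. By (\ref{ibp}), $T\psi$ has $f$-mean zero. Up to $h$ times bounded arrays, $\zeta,P,Q$ therefore have martingale differences $L-g$, $L$, $\psi$ and drifts $-\zeta$, $-P-\zeta$, $-Q$. They are bounded, in this order, by Lemma 1(a). To the same accuracy, the product rule shows that the drifts of $2\zeta P-2P^2-\zeta^2$ and $\zeta Q-2PQ$ are
\[
4P^2-\int L^2f-(\eta^2+|\lambda|^2)\qquad\text{and}\qquad4PQ-\int L\psi f-\lambda .
\]
Let $\hat F_k=(4P_k^2-\int L^2f,\ 4P_kQ_k-\int L\psi f)$ and $F_\vt=(\eta_\vt^2+|\lambda_\vt|^2,\ \lambda_\vt)$. By Lemma 1(b), the criterion
\[
\max_j\Big|n^{-1}\sum_{k\le j}\{\hat F_k-F_{\vt}(\tilde m_k)\}\Big|
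\]
is $O_P(h)$ at the true $\vt$. Let $\hat\vt$ minimize it over the values of $\vt$ that occur in $\Theta$. Then
\begin{equation}\label{md}
\max_j\Big|n^{-1}\sum_{k\le j}(F_{\hat\vt}-F_\vt)(m_k)\Big|=O_P(h).
\end{equation}
The functions $(F_\vt-F_{\vt'})/|\vt-\vt'|$ are uniformly bounded and uniformly Lipschitz. Their closure $\mathcal K$ under locally uniform convergence is compact. The pair $(\eta,\lambda)$ is a Lipschitz function of $F$, so by Assumption 1(d) no member of $\mathcal K$ vanishes on a neighbourhood of $u_0$. The functional
\[
x\mapsto\inf_{F\in\mathcal K}\sup_t\Big|\int_0^tF(x_s)\,ds\Big|
\]
is continuous. It is positive at every continuous path whose range contains a neighbourhood of $u_0$. Almost every path of $U$ has this property, and $m$ converges weakly to $U$. Hence (\ref{md}) gives the claim.
\end{proof}

For experiments $\mathcal E_n,\mathcal F_n$ indexed by $\Theta$, let $\Delta_{n,K}$ be the supremum over $\theta^\circ\in\Theta$ of the distance between their restrictions to $\{\theta\in\Theta:|\vt-\vt^\circ|\le Kh\}$.

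\begin{lemma}
If both experiments have estimators as in Lemma 2, then
\[
\limsup_n\Delta(\mathcal E_n,\mathcal F_n)\le\sup_K\limsup_n\Delta_{n,K}.
\]
\end{lemma}

\begin{proof}
Fix an integer $M$. Partition $\R^q$ into cubes of side $M^2h$, shifted by $jMh(1,\dots,1)$, with $j$ uniform on $\{1,\dots,M\}$. For each cube that contains a parameter value, choose a nearly optimal kernel between the restricted experiments. Apply the kernel of the cube containing $\hat\vt$.

For fixed $j$, the output law differs from that produced by the cube containing $\vt$ by at most the probability that the two cubes differ. If $|\hat\vt-\vt|<Mh$, they differ for at most $q$ values of $j$. The deficiency is thus at most
\[
\Delta_{n,\sqrt qM^2}+q/M+\sup_\theta P_\theta(|\hat\vt-\vt|\ge Mh).
\]
Let $n\to\infty$ and then $M\to\infty$. The other direction is the same.
\end{proof}

\noindent\textbf{Proof of Theorem 1.}
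Put $N=\lfloor2In\rfloor$. By Lemmas 2 and 3, it suffices to compare the local experiments about a convergent sequence $\theta_n^\circ$. By Proposition 1, we may replace $\cD_N$ by its tilted version. Index both local experiments by $v=(nI)^{1/4}(\vt-\vt_n^\circ)$ and $b$. These pairs lie in a fixed compact metric space. Since $(N/2)/(nI)\to1$, Proposition 2 gives the same limit (\ref{lim}) for both.

The exponential of (\ref{lim}) has mean one. So the likelihood ratios are uniformly integrable and the singular parts vanish. By Proposition 2, two parameter sequences with the same limit $(v,b)$ then give laws whose total variation distance tends to zero. By compactness, both local experiments are asymptotically equicontinuous in total variation.

We may therefore restrict them to a finite net of bounded size, with an arbitrarily small error. Along a subsequence, the points of the net converge. For a finite parameter set, convergence in law of the likelihood ratio vector to a limit with unit means implies convergence in $\Delta$ (Le Cam, 1986, Chapter 3). The two limits coincide, so $\Delta_{n,K}\to0$. \qed

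\medskip
\noindent\textbf{Proof of Theorem 3.}
Here $\vt=(\xi,\alpha)$, $\eta=\sqrt2\xi$, $\lambda=\alpha\exp(-u/2)$ and
\[
b(u)=(\omega-\alpha^2/2)\exp(-u)-\varrho-\xi^2 .
\]
Assumption 1(d) is immediate. Since $2\omega>\alpha^2$, Feller's test shows that $U=\log V$ does not explode. Propositions 1 and 2 and Lemma 2 cover $\cG_n$, with $I=1/2$. The proof of Theorem 1 applies unchanged. \qed

\subsection*{A5. Proof of Theorem 2}

(a) We can write (\ref{split}) with $d=1$ and $\psi(x)=x$. Then $\cD_n=\cW_n$, and Theorem 1 applies.

(b) By (\ref{weak}) and the Cauchy--Schwarz inequality, $\bar\eta\ge\eta$, with strict inequality at the given $(\vt,u)$. Restrict both experiments to $(\vt,b_0)$ and $(\vt,b_1)$. Propositions 1 and 2 do not use Assumption 1(d). With $v=0$, they give limiting log likelihood ratios $\Lambda$ for $\cA_n$ and $\bar\Lambda$ for $\cW_n$. The process $U$ has the same law in both limits.

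Viewed as processes, $\Lambda$ and $\bar\Lambda$ both have covariation $\int(b_1-b_0)(U)dt$ with $U$. Their quadratic variations differ by
\[
V=\int_0^1(b_1-b_0)^2(\eta^{-2}-\bar\eta^{-2})(U_t)\,dt .
\]
By uniqueness for the martingale problem, $\Lambda$ has the law of $\bar\Lambda+\sqrt V\mathcal N-V/2$, with $\mathcal N$ an independent standard normal variable. The limiting Hellinger affinities therefore differ by
\[
E\exp(\bar\Lambda/2)-E\exp(\Lambda/2)=E\big[\exp(\bar\Lambda/2)\{1-\exp(-V/8)\}\big].
\]
Fix $K_0>\max(|u|,|u_0|)$. With positive probability, $U$ reaches $u$ and stays in $(-K_0,K_0)$, and then $V>0$. So the difference has a positive lower bound that does not depend on the cut-off level $K\ge K_0$. The affinity is uniformly continuous with respect to $\Delta$, which proves (b).

(c) In $\cA_n$ we have $\eta=r\vt$ and $\Sigma=1$. In $\cW_n$ we have $\bar\lambda=0$, $\bar\eta=\vt$ and $\Sigma=1$. By (\ref{lim}), the local limits are the shift experiments $N(v,2r\vt^\circ)$ and $N(v,2\vt^\circ)$. The identity kernel shows that their distance is at most $\Delta_*=\|N(0,1)-N(0,r)\|$. The net argument above and Lemma 3 give $\limsup_n\Delta(\cA_n,\cW_n)\le\Delta_*$.

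For the lower bound, suppose that $r<1$ and take $\vt^\circ$ in the interior of the interval. Let $\pm x$ be the points where the two centred normal densities cross. Estimate $v$ under the loss $1\{|\hat v-v|>x\}$. The minimax risks over $v\in\R$ are the two normal tail probabilities at $x$, and they differ by exactly $\Delta_*$. Each is the supremum of the minimax risks over finite sets of $v$. On a finite set the local experiments converge in $\Delta$, and $\Delta$ bounds the difference of minimax risks. Hence $\liminf_n\Delta(\cA_n,\cW_n)\ge\Delta_*$. \qed

\end{document}
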